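\documentclass[twoside,11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\oR}{{\mathbb R}}
\newcommand{\oC}{{\mathbb C}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{defn}{Definition}
\newtheorem{res}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{ex}{Example}
\renewenvironment{proof}{\noindent{\bf Proof:} }{\hfill $\square$ \\}

\begin{document}
\begin{center}
{\Large\sc A Jordan Dichotomy for Closed Curves\\ under Stationary Gaussian Noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{verse}
{\footnotesize
\noindent
{\bf Abstract}\\
\noindent
We determine when a smooth Jordan curve can remain a Jordan curve after
independent copies of a stationary Gaussian process are added to its
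coordinates. This happens with positive probability if and only if the noise
is continuously differentiable. Otherwise, almost surely, every arc crosses
itself, however small the noise and even if the noisy curve has finite length.
No regularity is required of the spectrum. First, we treat noise without a
mean square derivative by a winding number argument. Then, we show that an
unbounded derivative can be steered towards zero, one frequency band at a
time, until loops appear. Finally, the result is applied to parametric outline
models and to the spectral mean.
\\[0.2in]

\noindent
{\em Keywords \& Phrases:}
cyclic Gaussian process, double point, Jordan curve, random Fourier series,
random set, spectral mean.
}
\end{verse}

\section{Introduction}

An object with an uncertain boundary is often described by a template curve
and a Gaussian perturbation \cite{GrenMill07}. If only the radius is
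perturbed, as in \cite{Hoboetal03,Kentetal00}, the outline is simple whenever
the radius stays positive, but the object has to be star-shaped. Van Lieshout
\cite{Lies13} allows general outlines by setting $X=\Gamma+N$, where $\Gamma$
is a closed curve and the two coordinates of $N$ are independent copies of
\begin{equation}
\label{e:N}
\sum_{j=0}^\infty \sigma_j\left[\xi_j\cos(j\theta)+\xi_j'\sin(j\theta)\right]
\end{equation}
for independent standard normal $\xi_j,\xi_j'$. She estimates $\Gamma$ by a
spectral mean and concludes by suggesting that random compact sets be modelled
through their boundary curves and the Jordan--Sch\"onflies theorem. The first
question in such a programme is for which variances $\sigma_j^2$ the curve $X$
bounds an object at all. A positive probability is enough, since one can then
condition on it. If the probability is zero, it remains zero under every
absolutely continuous change of measure. Continuously differentiable noise, as
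assumed in \cite{Lies13}, is easily seen to suffice. However, Jordan curves
need not be smooth, and one would like rougher models for shore lines and
similar outlines.

Double points of Gaussian paths have a long history. For fractional Brownian
motion and its relatives, see \cite{Gold81,Kono78}; the critical dimensions
are treated in \cite{Dalaetal21,Tala98}. In particular, planar fractional
Brownian motion has double points for each Hurst index below one. Such
criteria are phrased in terms of the size of the increments. Hence they cannot
tell smooth noise from noise whose mean square derivative exists but is
unbounded. Rivin \cite{Rivi16} studies self-intersections of the series
(\ref{e:N}) for power law variances and singles out the exponent at which
differentiability begins. The closest work in spirit seems to be that of
Nishry and Paquette \cite{NishPaqu24} on a different problem. They show that
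an unbounded Gaussian Taylor series has dense image, and that it covers the
plane if its variances are sufficiently regular.

Here, we answer the question for every spectrum. As soon as $N$ fails to be
continuously differentiable, $X$ crosses itself on every interval. Thus the
smoothness of the noise is forced by the topology. The delicate case is that
of a mean square derivative. Near any given point the curve is then almost
straight at small scales, and the loops sit at exceptional points which have
to be found. We find them by steering the partial sums of $X'$ towards zero,
an idea that goes back to Paley's theorem on lacunary series
\cite{Kahaetal63,Weis59}. For irregular spectra, steering along nested
intervals is not enough, and we replace it by an inequality for Gaussian
maxima under feedback (Lemma~\ref{l:feedback}).

The paper is organised as follows. Section~\ref{S:prelim} collects tools for
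planar curves and Gaussian processes. Section~\ref{S:main} states the
dichotomy, proves it for noise without a mean square derivative and reduces
the remaining case to the existence of small coils. These are constructed in
Section~\ref{S:steer}. Section~\ref{S:applic} contains applications, and we
end with some open problems.

\section{Curves and noise}
\label{S:prelim}

We identify the plane with $\oC$. Parameter intervals are compact and of
positive length. The letters $C$ and $c$ denote positive constants, which are
absolute unless stated otherwise and may change from line to line.

\subsection{Crossings of planar curves}

A function $\Gamma:\oR\to\oC$ is {\em Dini-smooth\/} if it is $C^1$ and, on
every interval, the modulus of continuity $\omega$ of $\Gamma'$ satisfies
$\sum_k\omega(2^{-k})<\infty$. A H\"older continuous derivative suffices.

\begin{defn}
A continuous function $f$ {\em crosses itself\/} on an interval $I$ if it is
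not a uniform limit of continuous injective functions from $I$ to $\oC$.
\end{defn}

This property is open in the uniform norm and passes to larger intervals. It
implies that $f$ is not injective, and even that the set $f(I)$ lies in no
Jordan curve. Indeed, if it did, the Sch\"onflies theorem would give a
homeomorphism $\Phi$ of the plane with $|\Phi\circ f|=1$ on $I$. The injective
functions $\Phi^{-1}(e^{\epsilon\theta}\Phi(f(\theta)))$ would then converge
uniformly to $f$ as $\epsilon\downarrow0$.

We shall use two sufficient conditions for a crossing.

\begin{res}
\label{l:peak}
Let $f$ be continuous on $I$ and let $\re f$ attain its maximum at a single
point $\theta_0$. Suppose that $a_1<a_2<\theta_0<b_2<b_1$ are points of $I$
such that $\re f(a_l)=\re f(b_l)<\re f(\theta)$ for $a_l<\theta<b_l$, $l=1,2$.
If the two numbers $\im(f(b_l)-f(a_l))$ have strictly opposite signs, then $f$
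crosses itself on $I$.
\end{res}

\begin{proof}
Consider $F(a,b)=f(b)-f(a)$ on the closure of the L-shaped region
\[
([a_1,\theta_0]\times[\theta_0,b_1])\setminus
([a_2,\theta_0]\times[\theta_0,b_2]),
\]
which does not meet the diagonal. The corners $(a_1,b_1)$ and $(a_2,b_2)$
divide its boundary into two open arcs. On the arc through $(a_1,\theta_0)$ we
have $\re F>0$, and on the other one $\re F<0$. At the two corners $F$ is
purely imaginary with opposite signs. Hence $F$ has winding number $\pm1$
along the boundary. The same holds when $f$ is replaced by a uniformly close
function, so the corresponding $F$ has a zero.
\end{proof}

Write $\|\cdot\|$ for the supremum norm on $[-8,8]$. For $s,y\in\oC$, define
the trochoid
\[
\tau_{s,y}(u)=\int_0^u(s+ye^{it})\,dt .
\]

\begin{res}
\label{l:trochoid}
If $f$ is continuous, $|y|/4\le|s|\le|y|/2$ and $\|f-\tau_{s,y}\|<|y|/5$, then
$f$ crosses itself on $[-8,8]$.
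\end{res}

\begin{proof}
The hypothesis is open in $f$, so it suffices to show that $f$ is not
injective. After multiplication by a constant, $|y|=1$ and $s=-|s|$. Choose
$|u_0|\le\pi$ with $ye^{iu_0}=1$ and set
\[
F(a,b)=e^{-ia}\,\frac{f(u_0+a+b)-f(u_0+a-b)}{2b},
\qquad |a|\le\frac\pi4,\quad \frac\pi2\le b\le\pi .
\]
Then $F$ is within $2/(5\pi)<0.13$ of $b^{-1}\sin b-|s|e^{-ia}$. Both
$|s|/\sqrt2$ and $2/\pi-|s|$ exceed $0.13$. Therefore $\im F$ has opposite
signs on the sides $a=\pm\pi/4$, and $\re F$ has opposite signs on the sides
$b=\pi/2$ and $b=\pi$. By the Poincar\'e--Miranda theorem, $F$ has a zero.
\end{proof}

To look at a curve near $\theta$ with magnification $\lambda>0$, put
\[
D_{\theta,\lambda}f(u)=\lambda\left[f(\theta+u/\lambda)-f(\theta)\right],
\qquad |u|\le8 .
\]

\subsection{Spectral representation}
\label{S:spectral}

Let $\mu$ be a finite measure on $\oR$. A {\em circular process\/} with
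spectral measure $\mu$ is one of the form $\int e^{ix\theta}W(dx)$, where $W$
takes independent values on disjoint sets and $W(B)$ is a rotation invariant
complex normal variable with $\EE|W(B)|^2=\mu(B)$. Its law is invariant under
shifts of $\theta$ and under multiplication by constants of modulus one. When
independent circular processes are added, so are their spectral measures.

Throughout, the real and imaginary parts of the noise $N$ are independent
copies of a centred stationary Gaussian process on $\oR$ with continuous
paths. Equivalently, $N$ is a continuous circular process with a symmetric
spectral measure $\mu$. In the cyclic model (\ref{e:N}), $\mu$ has mass
$\sigma_{|j|}^2$ at each integer $j\ne0$ and mass $2\sigma_0^2$ at zero.

Write $N_B(\theta)=\int_Be^{ix\theta}W(dx)$. This process is smooth if $B$ is
bounded. Let $B_0=(-2,2)$ and $B_k=\{x:2^k\le|x|<2^{k+1}\}$ for $k\ge1$, and
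set
\[
V_k=N_{B_k},\qquad \beta_k^2=\int_{B_k}x^2\mu(dx),\qquad
\cF_k=\sigma(V_0,\dots,V_k).
\]
By the It\^o--Nisio theorem \cite{ItoNisi68}, $\sum_kV_k$ converges to $N$
locally uniformly, almost surely. The noise has a mean square derivative if
and only if $\sum_k\beta_k^2<\infty$.

Let $k\ge1$ and let $V$ be a circular process whose spectral measure is
dominated by $\mu|_{B_k}$. Since
$\max_I|f|^2\le|f(\min I)|^2+2\int_I|ff'|$, the Cauchy--Schwarz inequality
gives
\begin{equation}
\label{e:block}
\EE\max_I|V^{(l)}|^2\le C\,(1+2^k|I|)\,4^{(l-1)k}\beta_k^2,
\qquad l=0,1,2,3 .
\end{equation}
Taking $l=2$ and $l=0$, we obtain for every $\theta$
\begin{equation}
\label{e:zoom}
\begin{aligned}
\EE\|D_{\theta,\lambda}V-\tau_{V'(\theta),0}\|&\le C\beta_k\,2^k/\lambda
&&\text{if }\lambda\ge2^k,\\
\EE\|D_{\theta,\lambda}V\|&\le C\beta_k\,(\lambda/2^k)^{1/2}
&&\text{if }\lambda\le2^{k+1}.
\end{aligned}
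\end{equation}

\subsection{Gaussian maxima}

We need the following standard facts; see \cite{AdleTayl07,LedoTala91}, and
\cite{Bely61} for the third.
\begin{itemize}
\item[(G1)] If the supremum of a countable Gaussian family, centred or not, is
almost surely finite, then its variance is at most the supremum of the
variances. This follows from the Gaussian Poincar\'e inequality.
\item[(G2)] (Sudakov--Fernique) Of two centred Gaussian families on the same
countable index set, the one whose increments all have the larger variance has
the larger expected supremum.
\item[(G3)] (Belyaev) A separable, mean square continuous, stationary Gaussian
process is either almost surely continuous or almost surely unbounded on every
interval.
\end{itemize}

The next lemma is a form of Chevet's inequality \cite{Chev78}.

\begin{res}
\label{l:chevet}
Let $Y(\theta)=\int e^{ix\theta}W(dx)$ be a circular process and
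$\Theta\subset\oR$ a finite set. Let
$q(\theta)=\sup_g\re\int g(x)e^{ix\theta}W(dx)$, where $g$ runs through a
countable family of measurable functions with $|g|\le a$. Then
\[
\EE\max_\Theta q\le\sqrt2\,\Big(a\,\EE\max_\Theta\re Y+\EE q(0)\Big).
\]
\end{res}

\begin{proof}
Let $\tilde W$ be an independent copy of $W$. Since
\[
|ge^{ix\theta}-\tilde ge^{ix\eta}|^2\le
2a^2|e^{ix\theta}-e^{ix\eta}|^2+2|g-\tilde g|^2,
\]
we may use (G2) to compare with the family
$\sqrt2\,(a\re Y(\theta)+\re\int g\,d\tilde W)$ indexed by $(\theta,g)$.
\end{proof}

\section{The dichotomy}
\label{S:main}

\subsection{Main results}

The first theorem is local and does not need the curve to be closed.

\begin{thm}
\label{t:local}
Let $\Gamma$ be Dini-smooth and let $N$ be as in Section~\ref{S:spectral}.
Then either $N$ is almost surely continuously differentiable, or, almost
surely, $X=\Gamma+N$ crosses itself on every interval.
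\end{thm}

By considering rational end points, it suffices to treat one fixed interval
$I$. The proof distinguishes three cases. The case $\sum\beta_k^2=\infty$ is
Lemma~\ref{l:rough}. If $\sum\beta_k^2<\infty$, the claim follows from
Lemma~\ref{l:density}, combined with Lemma~\ref{l:divergent} when
$\sum\beta_k=\infty$ and with Lemma~\ref{l:convergent} when
$\sum\beta_k<\infty$. Before turning to these lemmas, we deduce the answer to
the question in the introduction.

\begin{thm}
\label{t:jordan}
Let $\Gamma$ be a $2\pi$-periodic Dini-smooth parametrisation of a Jordan
curve whose derivative does not vanish. Let $N$ be continuous noise of the
form (\ref{e:N}). The following statements are equivalent.
\begin{itemize}
\item[(i)] With positive probability, $X=\Gamma+N$ is a Jordan curve.
\item[(ii)] With positive probability, $X$ is injective on some interval.
\item[(iii)] Almost surely, $N$ is continuously differentiable.
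\item[(iv)] $\sum_jj^2\sigma_j^2<\infty$ and
$\int_0^1\sqrt{\log H(\epsilon)}\,d\epsilon<\infty$, where $H(\epsilon)$ is
the least number of balls of radius $\epsilon$ that cover $[-\pi,\pi]$ in the
pseudo-metric given by
\[
d(\theta,\eta)^2=4\sum_jj^2\sigma_j^2\sin^2\left(j(\theta-\eta)/2\right).
\]
\end{itemize}
If they fail, then almost surely there is no interval $I$ for which $X(I)$ is
contained in a Jordan curve.
\end{thm}

Note that the criterion involves neither $\Gamma$ nor the overall level of the
noise.

\

\begin{proof}
Clearly (i) implies (ii). Theorem~\ref{t:local} shows that (ii) implies (iii)
and gives the last assertion. Since $d$ is the canonical pseudo-metric of the
mean square derivative of (\ref{e:N}), the equivalence of (iii) and (iv) is
the Dudley--Fernique criterion for continuity of a stationary Gaussian process
\cite{LedoTala91,MarcPisi81}.

Assume (iii). By compactness there is an $\ell>0$ such that
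$|\Gamma(\theta)-\Gamma(\eta)|\ge\ell|\theta-\eta|$ whenever
$|\theta-\eta|\le\pi$. Thus $X$ is a Jordan curve if $\max|N'|<\ell$. This
event has positive probability, because a centred Gaussian measure on a
separable Banach space charges every ball around the origin.
\end{proof}

\subsection{Noise without a mean square derivative}

\begin{res}
\label{l:rough}
If $\sum\beta_k^2=\infty$ and $\Gamma$ is locally Lipschitz, then $X$ almost
surely crosses itself on $I$.
\end{res}

\begin{proof}
Let $\nu(t)^2=\frac12\int|e^{ixt}-1|^2\mu(dx)$ be the variance of an increment
of either coordinate. By Fatou's lemma, $\nu(t)/|t|\to\infty$ as $t\to0$.
Shrink $I$ so that $\nu(t)>0$ for $0<t\le|I|$.

Let $a_l<b_l$ be deterministic points of $I$ with $b_l-a_l\to0$. The functions
$(e^{ixb_l}-e^{ixa_l})/\nu(b_l-a_l)$ are bounded in $L_2(\mu)$ and tend to zero
locally uniformly in $x$, hence weakly. So the standard normal variables
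$\im(N(b_l)-N(a_l))/\nu(b_l-a_l)$ tend to zero weakly in $L_2(\PP)$. By
Gram--Schmidt orthogonalisation, a subsequence differs from a sequence of
independent standard normal variables by errors with summable $L_2$-norms.
Moreover, $(\Gamma(b_l)-\Gamma(a_l))/\nu(b_l-a_l)\to0$. Consequently,
\begin{equation}
\label{e:signs}
\im(X(b_l)-X(a_l))\ \text{ almost surely takes both signs infinitely often,}
\end{equation}
and the same is true for the real part.

In particular, $\re X$ is almost surely monotone on no subinterval of $I$. It
has a positive increment in the left half of $I$ and a negative one in the
right half. So there is a subinterval with rational end points on which its
maximum exceeds the values at both ends. A continuous Gaussian process with
non-degenerate increments almost surely attains its maximum over a given
interval only once \cite[Lemma~2.6]{KimPoll90}. Hence the maximiser $\theta_0$
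is unique.

Take levels that increase strictly to $\re X(\theta_0)$, starting above the
values at the end points. Let $a_l<\theta_0<b_l$ be the points nearest to
$\theta_0$ at which $\re X$ equals the $l$-th level. By uniqueness,
$b_l-a_l\to0$. These points are determined by $\re X$, which is independent of
$\im X$. Therefore (\ref{e:signs}) applies conditionally on $\re X$, and
Lemma~\ref{l:peak} completes the proof.
\end{proof}

\subsection{From coils to crossings}

In the remaining cases we look for small copies of a trochoid. We shall not be
able to control the ratio $|s|/|y|$ as precisely as Lemma~\ref{l:trochoid}
demands, but an upper bound turns out to be enough.

\begin{defn}
A continuous function $f:\oR\to\oC$ belongs to $\cC(I,A,\epsilon)$ if there
exist $\theta\in I$, $\lambda>1/\epsilon$ and $s,y\in\oC$ such that
\[
0<|y|<\epsilon,\qquad |s|\le A|y|,\qquad
\|D_{\theta,\lambda}f-\tau_{s,y}\|<|y|/10 .
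\]
The noise $N$ {\em produces coils\/} if there is an $A<\infty$ such that
$\PP(\Gamma+N\in\cC(I,A,\epsilon))=1$ for all Dini-smooth $\Gamma$, all
intervals $I$ and all $\epsilon>0$.
\end{defn}

The set $\cC(I,A,\epsilon)$ is open for locally uniform convergence and
increases with each of its arguments.

\begin{res}
\label{l:density}
If $N$ produces coils and some $\beta_k$ is positive, then, for every
Dini-smooth $\Gamma$, $X$ almost surely crosses itself on $I$.
\end{res}

\begin{proof}
Fix an interior point $\theta_0$ of $I$. Put $\xi=V_k'(\theta_0)/\beta_k$ and
$h(\theta)=\EE[N(\theta)\bar\xi]$. Then $h$ is smooth, $h'(\theta_0)=\beta_k$,
and $\xi$ is independent of $X-\xi h$. Shrink $I$ around $\theta_0$ so that
$h'$ has no zero on it, and let $I_0$ be an interval in its interior. In this
proof, constants may depend on $h$, $I$ and $A$.

For each $v\in\oC$, the function $\Gamma+vh$ is Dini-smooth. By Fubini's
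theorem, almost surely,
\begin{equation}
\label{e:allv}
X+vh\in\bigcap_{\epsilon>0}\cC(I_0,A,\epsilon)
\end{equation}
for Lebesgue almost all $v$. Fix such a realisation and let $K$ be the closed
set of those $v$ for which $X+vh$ does not cross itself on $I$.

Suppose that $v$ satisfies (\ref{e:allv}). For small $\epsilon$, take
$\theta,\lambda,s,y$ as in the definition of $\cC(I_0,A,\epsilon)$. The
annulus
\[
\{w\in\oC:\ |y|/4\le|s+wh'(\theta)|\le|y|/2\}
\]
has area at least $c|y|^2$ and lies in the disc $|w|\le C|y|$. For $w$ in this
annulus,
\[
\|D_{\theta,\lambda}(X+(v+w)h)-\tau_{s+wh'(\theta),y}\|
<\frac{|y|}{10}+\frac{C|y|}{\lambda}<\frac{|y|}5 .
\]
Also $[\theta-8/\lambda,\theta+8/\lambda]\subset I$, so $v+w\notin K$ by
Lemma~\ref{l:trochoid}. As $|y|<\epsilon$ and $\epsilon$ is arbitrarily small,
$v$ is not a density point of $K$. By Lebesgue's density theorem, $K$ is a
null set.

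Thus, almost surely, $(X-\xi h)+vh$ crosses itself on $I$ for almost all $v$.
Since $\xi$ has a density and is independent of $X-\xi h$, we may take
$v=\xi$.
\end{proof}

\section{Steering the tangent}
\label{S:steer}

In this section $\sum\beta_k^2<\infty$. We write $X_k=\Gamma+V_0+\dots+V_k$,
and $\omega$ is the modulus of continuity of $\Gamma'$ on the set of points
within distance $8$ of $I$. By L\'evy's zero--one law,
\begin{equation}
\label{e:levy}
\PP(X\in\cC(I,A,\epsilon)\mid\cF_k)\to{\bf1}\{X\in\cC(I,A,\epsilon)\}
\end{equation}
almost surely. It is therefore enough to keep the left-hand side from tending
to zero.

\subsection{Nested intervals}

\begin{res}
\label{l:divergent}
If $\sum\beta_k^2<\infty$ and $\sum\beta_k=\infty$, then $N$ produces coils.
\end{res}

The proof follows a point which, at scale $2^{-k}$, moves left or right so as
to shorten the tangent vector.

\

\begin{proof}
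Choose $k_0\ge1$ with $2^{-k_0}<|I|/2$. By conditioning on $\cF_{k_0}$ and
replacing $\Gamma$ by $X_{k_0}$, we may assume that $V_k=0$ for $k\le k_0$.
All indices in the sums below exceed $k_0$. Let $\delta\in(0,1)$ be a small
absolute constant and $A=\delta^{-2}$.

{\em The path.} Let $\theta_{k_0}$ be the mid point of $I$. We define
$\cF_k$-measurable points $\theta_k\in I$ recursively, with
$|\theta_k-\theta_{k-1}|\le\delta2^{-k}$. Put $s_k=X_k'(\theta_k)$,
$\omega_k=\omega(8\cdot2^{-k})$ and
\begin{align*}
w_k&=\max_{|\theta-\theta_{k-1}|\le10\cdot2^{-k}}
\left(|V_k'(\theta)|+2^{-k}|V_k''(\theta)|+4^{-k}|V_k'''(\theta)|\right),\\
z_k&=\omega_k+\sum_{l<k}2^{l-k}w_l+\sum_{l\ge k}2^{(k-l)/2}\beta_l .
\end{align*}
For $l\le k$, the window defining $w_l$ contains all points within
$8\cdot2^{-k}$ of $\theta_{k-1}$. By stationarity, $w_k$ is independent of
$\cF_{k-1}$, and $\EE w_k^2\le C\beta_k^2$ by (\ref{e:block}). The variable
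$z_k\ge\beta_k$ is $\cF_{k-1}$-measurable.

Call $k$ {\em near\/} if $|s_{k-1}|\le Az_k$, and in that case set
$\theta_k=\theta_{k-1}$. Otherwise let $\zeta=\bar s_{k-1}/|s_{k-1}|$ and set
\[
\theta_k=\theta_{k-1}+\eta_k\delta2^{-k},\qquad
\eta_k=-\operatorname{sign}\re\left(\zeta V_k''(\theta_{k-1})\right),
\]
with $\operatorname{sign}0=0$.

Write $\Sigma_K=\sum_{k\le K}\beta_k$, and let $O(1)$ stand for terms that are
almost surely bounded in $K$. The series $\sum(w_k-\EE w_k)$ converges almost
surely, $\sum\omega_k<\infty$, and the $\beta_k$ are bounded. Hence
\begin{equation}
\label{e:sumz}
\sum_{k\le K}z_k\le C\,\Sigma_K+O(1).
\end{equation}
By Young's convolution inequality, also $\sum\EE z_k^2<\infty$.

{\em The drift.} The increment $\Delta_k=s_k-s_{k-1}$ always satisfies
$|\Delta_k|\le z_k+w_k$. If $k$ is near, then $\Delta_k=V_k'(\theta_{k-1})$,
so $\EE(|\Delta_k|\mid\cF_{k-1})\le\beta_k$. If $k$ is not near, Taylor's
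formula gives
\[
\Big|\Delta_k-V_k'(\theta_{k-1})
-\eta_k\delta2^{-k}\sum_{l\le k}V_l''(\theta_{k-1})\Big|
\le\omega_k+\delta^2(z_k+w_k).
\]
Given $\cF_{k-1}$, both $\eta_k$ and $V_k'(\theta_{k-1})$ have mean zero,
while $\re(\zeta V_k''(\theta_{k-1}))$ is centred normal with variance at
least $4^k\beta_k^2/2$. Therefore
\[
\EE(\re(\zeta\Delta_k)\mid\cF_{k-1})\le
-\delta\beta_k/2+C\delta^2z_k+\omega_k .
\]
Now use the elementary inequality
\begin{equation}
\label{e:norm}
|s+\Delta|\le|s|+\frac{\re(\bar s\Delta)}{|s|}+\frac{|\Delta|^2}{2|s|},
\qquad s\ne0,
\end{equation}
together with $|s_{k-1}|>\delta^{-2}z_k$. We find that, whether $k$ is near or
not,
\[
\EE(|s_k|-|s_{k-1}|\mid\cF_{k-1})\le
-\delta\beta_k/2+2\beta_k{\bf1}\{k\text{ near}\}+C\delta^2z_k+\omega_k .
\]
Since $\sum\EE|\Delta_k|^2<\infty$, the martingale part of $|s_k|$ converges
almost surely. Sum over $k\le K$ and use $|s_K|\ge0$ and (\ref{e:sumz}) to get
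\[
\sum_{k\le K,\ k\text{ near}}\beta_k\ge(\delta/4-C\delta^2)\Sigma_K-O(1).
\]
By (\ref{e:sumz}), the indices with $z_k>A\beta_k$ contribute at most
$C\delta^2\Sigma_K+O(1)$ to this sum. Fix $\delta$ small enough. As
$\Sigma_K\to\infty$, almost surely infinitely many $k$ satisfy
\begin{equation}
\label{e:goodk}
\beta_k>0,\qquad z_k\le A\beta_k,\qquad |s_{k-1}|\le A^2\beta_k .
\end{equation}

{\em The coil.} Condition on $\cF_{k-1}$, assume (\ref{e:goodk}) and write
$\theta=\theta_{k-1}$. Divide $[2^k,2^{k+1})$ into $640$ equal parts. One of
them, say $B$ with left end point $\lambda$, satisfies
$b^2:=\int_Bx^2\mu(dx)\ge\beta_k^2/1280$. Put $y=N_B'(\theta)$ and
$g(t)=b^{-2}\EE[N_B(t)\bar y]$. Then $y$ is independent of $X-yg$, and
\[
g'(\theta+t)=b^{-2}\int_Bx^2e^{ixt}\mu(dx).
\]
Because $|x/\lambda-1|\le1/640$ on $B$, we have
$\|D_{\theta,\lambda}g-\tau_{0,1}\|\le32/640=1/20$.

Consider $R=\|D_{\theta,\lambda}(X-yg)-\tau_{s_{k-1},0}\|$. The definition of
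$z_k$ gives $\|D_{\theta,\lambda}X_{k-1}-\tau_{s_{k-1},0}\|\le64z_k$. By
(\ref{e:zoom}), the blocks $V_l$ with $l\ge k$ add at most $Cz_k$ to the mean
of $R$, and $yg$ adds at most $8\beta_k$. So there is an absolute constant
$C_1\ge A$ such that $R\le C_1\beta_k$ with probability at least $1/2$.
Independently, $20C_1\beta_k<|y|<21C_1\beta_k$ with probability at least $c$.
If both events occur, then
\[
\|D_{\theta,\lambda}X-\tau_{s_{k-1},y}\|\le R+|y|/20<|y|/10,
\qquad |s_{k-1}|\le A|y| .
\]
Since $\beta_k\to0$, we conclude that, almost surely,
$\PP(X\in\cC(I,A,\epsilon)\mid\cF_{k-1})\ge c/2$ for infinitely many $k$. The
claim follows from (\ref{e:levy}).
\end{proof}

\subsection{Feedback}

If $\sum\beta_k<\infty$, the path constructed above can change the tangent by
a finite amount only. The derivative may nevertheless be unbounded, through
rare points at which many blocks are large together. To exploit such points
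without locating them, we show that the expected maximum of a sum hardly
decreases when each term is rotated, even if the rotation depends on the
position and on all previous terms.

\begin{res}
\label{l:feedback}
Let $Y_1,\dots,Y_m$ be independent circular processes with
$\EE|Y_j(0)|^2=b_j^2$, and let $\phi$ be a real function on a finite set
$\Theta\subset\oR$. For $\theta\in\Theta$, let $\zeta_j(\theta)$ be a
measurable function of $Y_1,\dots,Y_{j-1}$ with values in the $n$-th roots of
unity. Then
\[
\EE\max_\Theta\Big[\phi+\sum_{j=1}^m\re(\zeta_jY_j)\Big]\ge
\EE\max_\Theta\Big[\phi+\sum_{j=1}^m\re Y_j\Big]-\sqrt n\sum_{j=1}^mb_j .
\]
\end{res}

\begin{proof}
Put
$H_l=\EE\max_\Theta[\phi+\sum_{j\le l}\re(\zeta_jY_j)+\sum_{j>l}\re Y_j]$. It
suffices to prove that $H_{l-1}\le H_l+\sqrt n\,b_l$. Condition on all $Y_j$
with $j\ne l$. This fixes $\zeta_1,\dots,\zeta_l$, and hence the sum $\psi$ of
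all terms other than the $l$-th, which is the same in $H_{l-1}$ and $H_l$.

For each value $a$ taken by $\zeta_l$, let $\Theta_a=\{\zeta_l=a\}$ and
$G_a=\max_{\Theta_a}(\psi+\re Y_l)$. By (G1),
\[
\EE\max_\Theta(\psi+\re Y_l)\le
\max_a\EE G_a+\Big(\sum_a\operatorname{Var}G_a\Big)^{1/2}
\le\max_a\EE G_a+\sqrt n\,b_l .
\]
Since $aY_l$ has the same law as $Y_l$,
\[
\EE G_a=\EE\max_{\Theta_a}(\psi+\re(aY_l))
\le\EE\max_\Theta(\psi+\re(\zeta_lY_l)).
\]
Integrating over the other $Y_j$ completes the proof.
\end{proof}

For a Borel set $B$, define
\[
M(B,I)=\sup_{x>0}\EE\max_I\re N'_{B\cap[-x,x]} .
\]
This quantity is increasing in $B$ by Jensen's inequality. It is subadditive
in $B$, finite for bounded $B$, and unchanged when $B$ is replaced by $-B$.
Whether it is finite does not depend on $I$, as any interval is covered by
finitely many translates of any other. We call $B$ {\em heavy\/} if
$M(B,I)=\infty$.

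If $N$ is not almost surely $C^1$, then $\oR$ is heavy. For otherwise, by
Fatou's lemma and symmetry, the mean square derivative of each coordinate
would be almost surely bounded on the rational points of $I$. By (G3) it would
have a continuous version, of which that coordinate is a primitive.

The next lemma is the core of the argument. It gives a coil with fixed
probability once the tangent is small.

\begin{res}
\label{l:attempt}
There is an absolute integer $n$ with the following property. Let $r>0$.
Suppose that $\oR$ is heavy, $\mu(B_0)=0$ and $\sum\beta_k\le r$, and let
$\Gamma$ be Dini-smooth with $|\Gamma'|\le r$ on $I$. Then
$\PP(X\in\cC(I,n,3nr))\ge1/160$.
\end{res}

\begin{proof}
Let $n\ge13$. The constants $C$ below do not depend on $n$.

{\em Choice of bands.} Finitely many sets of the form
\[
\bigcup_{j\ge1}\Lambda_j,\qquad
\Lambda_j=[\lambda_j,(1+1/n)\lambda_j),\qquad \lambda_{j+1}=n\lambda_j,
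\]
cover $[1,\infty)$, so one of them is heavy. After discarding its first few
bands and renumbering, we have $\lambda_1>\max(2,1/r)$ and
$\sum_j\omega(8/\lambda_j)\le r$. By heaviness there exist an integer $m$, a
finite set $\Theta\subset I$ and $\kappa\in(0,1]$ such that
\[
\kappa\,\EE\max_\Theta\re N'_{\Lambda_1\cup\dots\cup\Lambda_m}=nr .
\]
The claim concerns only the law of $N$. So we may write $N=Z+U$ and
$Z=Z_1+\dots+Z_m$, where $Z_1,\dots,Z_m,U$ are independent circular processes
and $Z_j$ has spectral measure $\kappa^2\mu|_{\Lambda_j}$. Put $Y_j=Z_j'$ and
$b_j^2=\EE|Y_j(0)|^2$. Each $B_k$ meets at most one band, and therefore
\begin{equation}
\label{e:mass}
\sum_jb_j\le r,\qquad \EE\max_\Theta\sum_j\re Y_j=nr .
\end{equation}
Let $U_j$ be the part of $U$ with frequencies
$\lambda_{j-1}\le|x|<\lambda_j$, where $\lambda_0=0$. For $j=1,\dots,m$, set
\[
S_j=\Gamma'+\sum_{l\le j}U_l'+\sum_{l<j}Y_l,\qquad
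E_j(\theta)=\|D_{\theta,\lambda_j}X-\tau_{S_j(\theta),Y_j(\theta)}\| .
\]
Call $j$ {\em good\/} at $\theta$ if $|S_j(\theta)|\le n|Y_j(\theta)|$ and
$E_j(\theta)<|Y_j(\theta)|/10$. Finally, put
\[
Q(\theta)=\sum_j|Y_j(\theta)|,\qquad
G(\theta)=\sum_{j\text{ good at }\theta}|Y_j(\theta)|,
\]
and write $Q^*$ and $G^*$ for their maxima over $\Theta$. If $G^*>0$ and
$Q^*<3nr$, then $X\in\cC(I,n,3nr)$.

{\em The errors.} By linearity, $E_j\le8\omega(8/\lambda_j)+E_j^U+E_j^Z$,
where
\[
E_j^U(\theta)=\big\|D_{\theta,\lambda_j}U-\tau_{\sum_{l\le j}U_l'(\theta),\,0}\big\|,
\qquad
E_j^Z(\theta)=\big\|D_{\theta,\lambda_j}Z-\tau_{\sum_{l<j}Y_l(\theta),\,Y_j(\theta)}\big\| .
\]
Put $R=\sum_j(|U_j'|+E_j^U)$ and $E^Z=\sum_jE_j^Z$. The thresholds
$|x|=\lambda_j$ cut each $B_k$ into at most two pieces. By (\ref{e:zoom}), the
corresponding pieces of $U$ contribute at most
$C\beta_k\min\{2^k/\lambda_j,(\lambda_j/2^k)^{1/2}\}$ to $\EE E_j^U(\theta)$.
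The sum of these bounds over $j$ is at most $C\beta_k$. The same reasoning
applies to $Z$, with the extra terms $\|\tau_{0,Y_j}\|\le2|Y_j|$. Since also
$\sum_j\EE|U_j'(\theta)|\le2\sum_k\beta_k$, we have for every fixed $\theta$
\begin{equation}
\label{e:fixed}
\EE R(\theta)\le Cr,\qquad \EE E^Z(\theta)\le Cr .
\end{equation}

For $E^Z$ we also need a bound that is uniform over $\Theta$. Write
$Z'(\theta)=\int e^{ix\theta}\tilde W(dx)$. Then
$E_j^Z(\theta)=\sup_{|u|\le8}|\int g_{j,u}(x)e^{ix\theta}\tilde W(dx)|$ with
\[
g_{j,u}(x)=\int_0^u\left[e^{ixt/\lambda_j}-{\bf1}\{x<\lambda_j\}
-e^{it}{\bf1}\{x\in\Lambda_j\}\right]dt .
\]
For $x\in\Lambda_l$, the modulus of $g_{j,u}(x)$ is at most $64n^{l-j}$ if
$l<j$, at most $32/n$ if $l=j$, and at most $2n^{j-l}$ if $l>j$. Hence all
functions $\sum_jc_jg_{j,u_j}$ with $|c_j|=1$ and $|u_j|\le8$ are bounded by
$C/n$ on the union of the bands. Apply Lemma~\ref{l:chevet} to a countable
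dense set of these functions, and likewise to the functions
$\sum_jc_j{\bf1}_{\Lambda_j}$. By (\ref{e:mass}) and (\ref{e:fixed}),
\begin{equation}
\label{e:uniform}
\EE\max_\Theta E^Z\le Cr,\qquad \EE Q^*\le\sqrt2\,(nr+r)\le2nr .
\end{equation}

{\em Steering.} Let $\zeta_j(\theta)$ be the $n$-th root of unity nearest to
$-\bar S_j(\theta)/|S_j(\theta)|$, with a fixed rule for ties and for
$S_j(\theta)=0$. It depends only on $U$ and $Y_1,\dots,Y_{j-1}$. At every
$\theta$,
\[
\re(\zeta_jY_j)\le|S_j|-|S_j+Y_j|+\frac4n|Y_j|
+2|Y_j|\,{\bf1}\{|S_j|\le n|Y_j|\}.
\]
Indeed, for $|S_j|\le n|Y_j|$ this is the triangle inequality. Otherwise it
follows from (\ref{e:norm}), because the quadratic term is at most
$|Y_j|/(2n)$ and rounding the direction costs at most $\pi|Y_j|/n$.

We sum over $j$. As $S_{j+1}=S_j+Y_j+U_{j+1}'$ and $|\Gamma'|\le r$, the terms
$|S_j|-|S_j+Y_j|$ add up to at most $r+\sum_j|U_j'|$. If $|S_j|\le n|Y_j|$ but
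$j$ is not good, then $|Y_j|\le10E_j$. Hence, on $\Theta$,
\begin{equation}
\label{e:path}
\sum_j\re(\zeta_jY_j)-20R\le161r+\frac4nQ+20E^Z+2G .
\end{equation}
Apply Lemma~\ref{l:feedback} conditionally on $U$, with $\phi=-20R$. The
expected maximum of the left-hand side of (\ref{e:path}) is at least
\[
\EE\max_\Theta\Big[\sum_j\re Y_j-20R\Big]-\sqrt n\,r\ \ge\ nr-Cr-\sqrt n\,r .
\]
For the last step, evaluate at a maximiser of $\sum_j\re Y_j$, which is
independent of $U$, and use (\ref{e:mass}) and (\ref{e:fixed}). Together with
(\ref{e:uniform}) this gives $2\,\EE G^*\ge(n-\sqrt n-C)r$. Fix $n$ so large
that $\EE G^*\ge nr/4$.

By (G1), $\operatorname{Var}Q^*\le\sum b_j^2\le r^2$. Thus
$\EE(G^*)^2\le\EE(Q^*)^2\le5n^2r^2$, and the Cauchy--Schwarz inequality yields
$\PP(G^*>0)\ge1/80$. By Chebyshev's inequality,
$\PP(Q^*\ge3nr)\le n^{-2}\le1/160$. The claim follows.
\end{proof}

It remains to bring the tangent close to zero. This step is a counterpart of
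the dense image theorem in \cite{NishPaqu24}.

\begin{res}
\label{l:convergent}
If $\sum\beta_k<\infty$ and $N$ is not almost surely continuously
differentiable, then $N$ produces coils.
\end{res}

\begin{proof}
Take $n$ from Lemma~\ref{l:attempt}, let $\epsilon>0$ and put
$r=\epsilon/(3n)$. We first show that
\begin{equation}
\label{e:small}
\PP\Big(\min_I|X_k'|<r\Big)\to1\qquad\text{as }k\to\infty .
\end{equation}
Fix $l$, condition on $\cF_l$, and choose an interval $I'\subset I$ on which
$X_l'$ stays within $r/2$ of a constant $w$. For $k>l$, let $Y=X_k'-X_l'$.
Since $\oR$ is heavy, $m_k=\EE\max_{I'}\re Y$ tends to infinity, so
$\kappa=-w/m_k$ has modulus at most one for large $k$. Then $Y$ has the same
law as
\[
\tilde Y=\kappa Y^{(1)}+\sqrt{1-|\kappa|^2}\;Y^{(2)},
\]
where $Y^{(1)}$ and $Y^{(2)}$ are independent copies of $Y$. The first
maximiser $\theta^*$ of $\re Y^{(1)}$ on $I'$ is independent of $\im Y^{(1)}$
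and of $Y^{(2)}$. By (G1),
\[
\EE|\tilde Y(\theta^*)+w|^2
=|\kappa|^2\,\EE|Y^{(1)}(\theta^*)-m_k|^2+(1-|\kappa|^2)\,\EE|Y(0)|^2
\le\sum_{j>l}\beta_j^2 .
\]
Markov's inequality and Fatou's lemma give
$\limsup_k\PP(\min_I|X_k'|\ge r)\le4r^{-2}\sum_{j>l}\beta_j^2$. Let
$l\to\infty$ to obtain (\ref{e:small}).

Now let $k$ be so large that $\sum_{j>k}\beta_j\le r$. On the event in
(\ref{e:small}), $|X_k'|\le r$ on a subinterval of $I$. Given $\cF_k$, apply
Lemma~\ref{l:attempt} on this subinterval to the curve $X_k$ and the noise
$X-X_k$. We get $\PP(X\in\cC(I,n,\epsilon)\mid\cF_k)\ge1/160$ on an event
whose probability tends to one. By (\ref{e:levy}), $X\in\cC(I,n,\epsilon)$
almost surely.
\end{proof}

This completes the proof of Theorem~\ref{t:local}.

\section{Applications}
\label{S:applic}

In this section, $\Gamma$ and $N$ are as in Theorem~\ref{t:jordan}, and
constants may depend on the model.

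\subsection{Parametric models}

\begin{ex}
{\rm
Take the generalised $p$-order variances $\sigma_j^{-2}=a+bj^{2p}$, $j\ge2$,
of \cite{Hoboetal03} in both coordinates, as in \cite{Lies13}. Here $a,b>0$
and $p>1/2$. For $p\le3/2$ the series $\sum j^2\sigma_j^2$ diverges. For
$p>3/2$, $d(\theta,\eta)$ is bounded by a multiple of a positive power of
$|\theta-\eta|$, so (iv) holds. Thus the model gives a Jordan curve with
positive probability exactly when $p>3/2$.
}
\end{ex}

\begin{ex}
{\rm
Let $\sigma_j^2=j^{-3}(\log j)^{-q}$ for $j\ge2$, so that $\beta_k$ is of
order $k^{-q/2}$. For $q>2$ and small $|\theta-\eta|$, we have
$d(\theta,\eta)\le C\,(\log(1/|\theta-\eta|))^{(1-q)/2}$, and (iv) holds. For
$q\le2$, Lemmas~\ref{l:rough}--\ref{l:divergent} show that $X$ crosses itself
on every interval. In the range $1<q\le2$, the curve has a square integrable
derivative, hence finite length and a tangent almost everywhere. Nevertheless,
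none of its arcs is simple.
}
\end{ex}

\begin{ex}
{\rm
The numbers $\beta_k$ alone do not decide the matter. Let $\beta_k=l^{-2}$ if
$k=4^l$, $l\ge1$, and $\beta_k=0$ otherwise. If each block is carried by a
single pair of frequencies $\pm j$, the series for $N'$ converges absolutely,
and (i) holds. Suppose instead that $j\sigma_j$ is constant on each block.
Then the values of $N'_{[2^k,2^{k+1})}$ at $2^k$ equidistant points are
independent. The expected maximum of their real parts is at least
$c\beta_k\sqrt k=c\,2^l/l^2$, which is unbounded. So $N$ is not $C^1$, and $X$
crosses itself on every interval although $\sum\beta_k<\infty$.
}
\end{ex}

\subsection{The spectral mean}

Suppose that $T+1$ independent, perfectly aligned copies of $X$ are observed.
The spectral mean $\hat\Gamma_J$ of \cite{Lies13} is the Fourier series of
their average, truncated at order $J$. The variance term in its expected
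integrated squared error is $4\sum_{j\le J}\sigma_j^2/(T+1)$, which is bounded
in $J$ for every spectrum. Its topology is much more sensitive.

\begin{thm}
If the conditions of Theorem~\ref{t:jordan} hold, there are constants
$J_0,C,c>0$ such that, for all $T$,
\[
\PP\big(\hat\Gamma_J\text{ is a Jordan curve for all }J\ge J_0\big)
\ge1-Ce^{-cT}.
\]
If they fail, then for every $T$ the number of self-intersections of
$\hat\Gamma_J$ almost surely tends to infinity with $J$. The same holds for
polygons inscribed in a single curve $X$ as the largest parameter gap between
consecutive sample points tends to zero.
\end{thm}

Self-intersections are counted as pairs of parameter values. The sample points
are arbitrary, so the last statement also covers mis-aligned data.

\

\begin{proof}
The average has the law of $\Gamma+N/\sqrt{T+1}$. Let $\Pi_J$ denote
truncation at order $J$, and take $\ell$ from the proof of
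Theorem~\ref{t:jordan}.

Suppose that $N$ is $C^1$. Since $k\,\omega(2^{-k})\to0$, the Dini--Lipschitz
test gives a $J_0$ such that $\max|\Pi_J\Gamma'-\Gamma'|\le\ell/2$ for
$J\ge J_0$. By the It\^o--Nisio theorem, $L=\sup_J\max|\Pi_JN'|$ is almost
surely finite. As the supremum of a Gaussian family, it has a Gaussian tail
\cite[Chapter~3]{LedoTala91}. If $L<\ell\sqrt{T+1}/2$, all $\hat\Gamma_J$ with
$J\ge J_0$ are Jordan curves.

Suppose that $N$ is not $C^1$. By Theorem~\ref{t:local}, the average almost
surely crosses itself on every interval. By the It\^o--Nisio theorem,
$\hat\Gamma_J$ converges to it uniformly. Crossing is an open property. So,
given finitely many disjoint intervals, $\hat\Gamma_J$ eventually has a
self-intersection in each of them. The same argument applies to the polygons,
which converge uniformly to $X$.
\end{proof}

\section{Discussion}

We have characterised the stationary Gaussian noise that can be added to both
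coordinates of a smooth outline without almost surely destroying the Jordan
property. Within this class, the only models that define a random set through
the Jordan--Sch\"onflies theorem have a continuously differentiable boundary.
Rough outlines call for a different construction.

Two such constructions show that the hypotheses matter. Radial noise of any
roughness preserves a star-shaped outline with positive probability, so the
noise has to act in both directions. Also, the template cannot be an arbitrary
Jordan curve. The von Koch snowflake has a parametrisation with
$|\Gamma(\theta)-\Gamma(\eta)|\ge c|\theta-\eta|^\gamma$ for
$|\theta-\eta|\le\pi$, where $\gamma=\log3/\log4$. It therefore survives any
noise of small H\"older norm of order $\gamma$.

Some questions remain open. Lemma~\ref{l:rough} holds for every Lipschitz
template, but Section~\ref{S:steer} uses the Dini condition, and we do not
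know whether $\Gamma\in C^1$ suffices. The density argument in
Lemma~\ref{l:density} gives no rate, so it does not tell how fast $J$ may grow
with $T$ before the spectral mean develops loops. Finally, it is natural to
ask whether a stationary Gaussian knot in three dimensions \cite{Rivi16} can
be tame without being continuously differentiable.

\end{document}
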